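# The Sales Data Needed for Assortment Planning with Rank-Dependent Substitution Penalties

Claude

*Autonomous unpublished manuscript*

In ranking-based assortment planning with substitution penalties, the retailer pays $f(k)$ when a customer buys his $k$-th choice, but a sales record does not show $k$. We ask how many customers she must observe to find an $\varepsilon$-optimal assortment of $n$ products. We take the worst case over all distributions of rankings. Each customer is seen once, and the offered assortments may be chosen adaptively.

Let $\varepsilon\to0$ subexponentially in $n$. For linear and logarithmic penalties, subexponentially many customers suffice. If instead the penalty is a unit step at rank $r$, or is linear up to rank $r$ and constant afterwards, and $r/n\to\kappa\in(0,1)$, then $e^{(2R(\kappa)+o(1))n}$ customers are necessary and sufficient, for an explicit function $R$. This number peaks at $9^{n+o(n)}$ when $\kappa=2/3$, and no penalty of subexponential size requires more. When $1\ll r\ll n$ and $\varepsilon\to0$ subexponentially in $r$, evaluating a single assortment takes $e^{(2\pi+o(1))r}$ customers. The proofs use a tridiagonal matrix that commutes with the map from ranks to sales.

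*Key words*: Assortment planning, Ranking-based choice, Substitution penalty, Sample complexity

## 1. Introduction

We study the model of *Heuristics for the Assortment Planning Problem under Ranking-based Consumer Choice Models*, henceforth HAP, which is also the model of Honhon et al. (2012). Each customer has a ranked list of products and buys the first one that is offered. The retailer pays a substitution penalty $f(k)$ if this product is in position $k$ of the list. The *In-Out Algorithm* of HAP finds an optimal assortment when the distribution of lists is known, and HAP names sales data and surveys as two sources for that distribution. Unlike revenue, however, the penalty is not observed when a sale takes place. We ask how much sales data is needed to optimize a profit that includes it.

The answer depends sharply on the shape of $f$. For the linear penalty used in the experiments of HAP, the substitution cost of an assortment can be estimated to within a fraction $\varepsilon$ of the largest penalty from $O(1/\varepsilon^2)$ customers. Now give the penalty a cutoff: let $f(k)=\mathbf 1\{k>r\}$ or $f(k)=\min\{k,r\}-1$. The second form arises if one caps a linear penalty so that a substitution never costs more than a lost sale.

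Suppose that $r/n\to\kappa\in(0,1)$, $\varepsilon\to0$ and $\log(1/\varepsilon)=o(n)$. Our main result, Theorem 1, shows that the worst-case number of customers needed to find an $\varepsilon$-optimal assortment is

$$e^{(2R(\kappa)+o(1))n},\qquad R(\kappa)=2\int_0^\infty \operatorname{arccosh}\max\left\{1,\frac{\kappa\sqrt{1-\kappa}}{x\sqrt{1+x}}\right\}dx. \tag{1}$$

The exponent depends on $\kappa$ only through $\kappa^2(1-\kappa)$. The hardest cutoff is two thirds of the way down the list, where $9^{n+o(n)}$ customers are needed. Theorem 2 treats cutoffs with $1\ll r\ll n$, for which evaluating one assortment takes $(e^{2\pi}+o(1))^r$ customers; here $e^{2\pi}\approx535$. The effect is already present at the problem sizes of HAP. With 20 products and a step at rank 10, an accuracy of $0.025$ can require more than $10^{12}$ customers.

It is known that infinitely many sales suffice. The formulas of Block and Marschak (1960) and Falmagne (1978) recover, from exact purchase probabilities, the probability that a given set is exactly the set of products ranked above $j$. Farias et al. (2013) predict revenue from limited data. The closest statistical work is that of Susan et al. (2022), who estimate the Block–Marschak probabilities by adaptive experiments. They note that inclusion–exclusion can amplify errors exponentially, and they obtain polynomial bounds when the frequent lists are drawn uniformly at random. We determine how much amplification is unavoidable, for any method, when the lists are unrestricted.

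Two other lines of work concern the size of the offered sets. Chierichetti et al. (2024) show that sets of size $\Theta(\sqrt n)$ are necessary and sufficient to approximate all purchase probabilities. We use their idea of extrapolating from small sets, with a polynomial of the kind constructed by Kahn et al. (1996). In voting, Bentert and Skowron (2020) and Halpern et al. (2024) determine which positional scores can be computed from rankings of small subsets, and the rows of our matrix $H$ appear in their work. The impossibility results of Halpern et al. concern exact data on sets of limited size. Ours allow sets of every size and are caused by sampling noise. To our knowledge, matching exponents such as (1) were not previously known.

Several of our tools are borrowed. Reducing the estimation of a linear functional to a linear program follows Donoho and Liu (1991). Moitra and Saks (2013) and Polyanskiy et al. (2017) bound such programs by complex analysis, as we do in Theorem 2. Studying an ill-conditioned matrix through a commuting tridiagonal one goes back to Slepian (1978). Grünbaum (1982) does this for the Hilbert matrix, and Casper and Zurrián (2024) for the symmetric Pascal matrix, which is a relative of $H$.

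We set up the problem in §2 and reduce it to a linear program in §3. We treat smooth penalties in §4 and prove the two theorems in §5. Numerical examples are in §6, consequences for misspecified models are in §7, and §8 discusses limitations.

## 2. Model

Vectors are in bold, $\mathbf e_k$ is the $k$-th unit vector, and logarithms are natural.

The products are $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. A *type* $\boldsymbol\tau$ is an ordered list of distinct products, and $\alpha_{\boldsymbol\tau}$ is its share of the population. A customer who is offered $S\subseteq\mathcal N$ buys the first product on his list that belongs to $S$, if there is one. Let $P_j^k(S)$ be the probability that he buys $j$ and that $j$ is $k$-th on his list, and let $P_j(S)=\sum_kP_j^k(S)$.

Given margins $\pi_j$, a lost sale penalty $p$ and a fixed cost $K$ per product, the profit and the substitution cost of $S$ are

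$$\Pi(S)=\sum_{j\in S}\sum_{k=1}^nP_j^k(S)\,[\pi_j+p-f(k)]-p-K|S|,\qquad C(S)=\sum_{j\in S}\sum_{k=1}^nP_j^k(S)f(k).$$

The penalty $f$ is non-decreasing with $f(1)=0$, and we write $\mathbf f=(f(1),\dots,f(n))$. We set $M=\max\{1,f(n)\}$ and assume that $\pi_j,p,K\in[0,M]$. We say that $f$ has a *cutoff at $r$* if it is one of

$$f(k)=\mathbf 1\{k>r\}\quad\text{(step)},\qquad f(k)=\min\{k,r\}-1\quad\text{(capped linear)}.$$

The retailer knows everything except $\boldsymbol\alpha$. She meets $T$ customers whose types are drawn independently from $\boldsymbol\alpha$. She offers each one an assortment and sees only what he buys. Her policy may be randomized and may use all earlier observations.

For $\varepsilon\in(0,1]$ we define two sample sizes. In both, the policy must succeed with probability at least $2/3$ for every $\boldsymbol\alpha$.

- $T^{\rm plan}$ is the least $T$ such that, for all $\boldsymbol\pi,p,K$, some policy returns $\hat S$ with $\Pi(\hat S)\ge\max_S\Pi(S)-\varepsilon$.
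- $T^{\rm eval}$ is the least $T$ such that, for every $S$, some policy estimates $C(S)$ to within $\varepsilon$.

If customers reported their whole lists, $O(nM^2/\varepsilon^2)$ of them would suffice for planning, by Hoeffding's inequality and a union bound over the $2^n$ assortments.

## 3. Optimization from Sales Data

A customer who settles for a low-ranked product is easily drawn away when other products are added. To measure this, define the $n\times n$ matrix

$$H_{\ell k}=\frac{\binom{n-k}{\ell-1}}{\binom{n-1}{\ell-1}}=\frac{(n-k)!\,(n-\ell)!}{(n-1)!\,(n+1-k-\ell)!}\quad\text{if }k+\ell\le n+1,$$

with $H_{\ell k}=0$ otherwise. This is the probability that a random $(\ell-1)$-subset of $n-1$ objects misses $k-1$ given objects. The matrix is symmetric. It is anti-triangular with a nonzero anti-diagonal, hence invertible. We have

$$H_{1k}=1,\qquad H_{2k}=1-\frac{k-1}{n-1},\qquad H_{nk}=\mathbf 1\{k=1\}. \tag{2}$$

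Selecting each object independently with probability $1-x$, for $x\in[0,1]$, shows that

$$x^{k-1}=\sum_{\ell=1}^nq_\ell(x)H_{\ell k},\qquad q_\ell(x)=\binom{n-1}{\ell-1}(1-x)^{\ell-1}x^{n-\ell}. \tag{3}$$

**LEMMA 1.** *Fix $j_0\in S$, and let $A$ be a uniformly random $\ell$-subset of $\mathcal N$ containing $j_0$. For every $j\in S$,*
$$\mathbb E\,P_j(S\cup A)=\sum_kH_{\ell k}P_j^k(S).$$

*Proof.* A customer buys $j$ from $S\cup A$ exactly when he buys $j$ from $S$ and $A$ misses the products he prefers to $j$. If he buys $j$ from $S$ as his $k$-th choice, there are $k-1$ such products, and none of them is $j_0$. Q.E.D.

Since $H$ is invertible, exact purchase probabilities determine the profit. The effect of noise is governed by

$$\Omega(\delta)=\max\{\langle\mathbf f,\boldsymbol\mu\rangle:\|\boldsymbol\mu\|_1\le1,\ \|H\boldsymbol\mu\|_\infty\le\delta\}=\min_{\mathbf c}\{\|\mathbf f-H\mathbf c\|_\infty+\delta\|\mathbf c\|_1\}, \tag{4}$$

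where $\delta\in(0,1]$ and the second equality is linear programming duality.

**PROPOSITION 1.** *If $\Omega(\delta)>4\varepsilon$, then $T^{\rm eval}$ and $T^{\rm plan}$ both exceed $1/(25\delta^2)$. If $\Omega(\delta)\le\varepsilon/3$, then $T^{\rm eval}\le\lceil\delta^{-2}\rceil$.*

*Proof.* Let $\boldsymbol\mu$ attain the maximum in (4), and put $\boldsymbol\mu'=\boldsymbol\mu-(\sum_k\mu_k)\mathbf e_1$. By (2), $\|H\boldsymbol\mu'\|_\infty\le2\delta$. Since $f(1)=0$, we have $\langle\mathbf f,\boldsymbol\mu'\rangle=\Omega(\delta)$. The positive and negative parts $\boldsymbol\mu'_\pm$ have the same mass $z\le1$. Define the probability vectors

$$\boldsymbol\nu^\pm=\tfrac14(\mathbf e_1+\mathbf e_n)+\tfrac12\big(\boldsymbol\mu'_\pm+(1-z)\mathbf e_1\big).$$

In population $\pm$, every customer lists all $n$ products, the position of product 1 has distribution $\boldsymbol\nu^\pm$, and the other products are in uniformly random order.

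An assortment that omits product 1, or equals $\{1\}$, gives the same distribution of purchases in both populations. An assortment of size $\ell\ge2$ that contains product 1 sells it with probability $(H\boldsymbol\nu^\pm)_\ell$, and otherwise sells a uniformly random other member. These two probabilities lie in $[1/4,3/4]$ and differ by at most $\delta$.

Each observation therefore contributes at most $16\delta^2/3$ to the Kullback–Leibler divergence. Suppose $T\le1/(25\delta^2)$. By the chain rule and Pinsker's inequality, the two distributions of histories under any policy are at total variation distance at most $\sqrt{8/75}<1/3$. So no policy can succeed in both populations if their sets of correct answers are disjoint.

For evaluation, the values $C^\pm$ of $C(\{1\})$ satisfy $C^+-C^-=\Omega(\delta)/2>2\varepsilon$, so the correct answers are disjoint.

For planning, take $\pi_1=M$, all other margins zero, $p=0$ and $K=M-(C^++C^-)/2$. Then $\Pi(\emptyset)=0$, and $\Pi(\{1\})=\mp\Omega(\delta)/4$ in population $\pm$. Assortments without product 1 earn at most $0$. Assortments with product 1 earn at most $\Pi(\{1\})$, because a sale of product 1 has non-negative net value and every other sale has non-positive net value. Hence an $\varepsilon$-optimal assortment omits product 1 in population $+$ and contains it in population $-$. This proves the lower bounds.

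For the upper bound, take $S\neq\emptyset$, $G\subseteq S$ and a vector $\mathbf c\ne\mathbf 0$. Draw $\ell$ with probability $|c_\ell|/\|\mathbf c\|_1$, offer $S\cup A$ as in Lemma 1, and record
$$X=\|\mathbf c\|_1\operatorname{sign}(c_\ell)\,\mathbf 1\{\text{the purchase is in }G\}.$$
For $\mathbf c=\mathbf 0$, set $X=0$. Then

$$|X|\le\|\mathbf c\|_1,\qquad \mathbb EX=\sum_{j\in G}\sum_k(H\mathbf c)_kP_j^k(S). \tag{5}$$

Let $G=S$ and let $\mathbf c$ attain the minimum in (4). The average of $\lceil\delta^{-2}\rceil$ copies of $X$ estimates $C(S)$ with mean absolute error at most $\|\mathbf f-H\mathbf c\|_\infty+\delta\|\mathbf c\|_1\le\varepsilon/3$. Markov's inequality completes the proof. Q.E.D.

Evaluating every assortment separately would cost a further factor $2^n$. The next result avoids this by evaluating small assortments only. Put

$$m=\Big\lceil\log\frac{16nM}{\varepsilon}\Big\rceil,\quad D=\Big\lceil\sqrt{nm}\,\log\frac{en}m\Big\rceil,\quad W=\sum_{i=0}^{m+D}4^i\binom ni,\quad\Lambda=\frac{nWM}\varepsilon .$$

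If $\log(M/\varepsilon)=o(n)$, then $m+D=o(n)$ and $\Lambda=e^{o(n)}$. If $M/\varepsilon$ is polynomially bounded in $n$, then $\log\Lambda=O(\sqrt n\log^{5/2}n)$.

**PROPOSITION 2.** *If $m<n$ and $\Omega(\delta)\le1/(12\Lambda)$, then $T^{\rm plan}\le600\,\Lambda^4\delta^{-2}$.*

*Proof.* Let $\mathsf{Ch}_D$ be the Chebyshev polynomial of degree $D$, and define

$$Q(t)=\prod_{i=1}^m\Big(1-\frac ti\Big)\cdot\mathsf{Ch}_D\Big(\frac{n+m-2t}{n-m}\Big)\Big/\mathsf{Ch}_D\Big(\frac{n+m}{n-m}\Big).$$

Then $Q(0)=1$ and $Q(1)=\dots=Q(m)=0$. For integers $m<t\le n$, the product has absolute value $\binom{t-1}m\le(en/m)^m$, and the Chebyshev numerator has absolute value at most 1. The denominator is at least $\frac12e^{2D\sqrt{m/n}}\ge\frac12(en/m)^{2m}$. Thus $|Q(t)|\le2e^{-m}\le\varepsilon/(8nM)$ for $t=1,\dots,n$.

For a customer who lists $j$, let $U_j$ be the set of products he prefers to $j$, and let $g_j=\pi_j+p-f(|U_j|+1)$. For other customers let $g_j=0$ and $U_j=\emptyset$. Then $|g_j|\le2M$, and

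$$\Pi(S)=\sum_{j\in S}V_j(S)-p-K|S|,\qquad V_j(S)=\mathbb E\big[g_j\mathbf 1\{U_j\cap S=\emptyset\}\big].$$

For $t=0,\dots,n$, Newton's forward difference formula gives $Q(t)=\sum_{i\le\min\{m+D,n\}}\Delta^iQ(0)\binom ti$, where $|\Delta^iQ(0)|\le2^i$. Also,

$$\binom{|U_j\cap S|}{i}=\sum_{I\subseteq S\setminus\{j\},\,|I|=i}\ \sum_{B\subseteq I}(-1)^{|B|}\mathbf 1\{U_j\cap B=\emptyset\}.$$

Replace $\mathbf 1\{U_j\cap S=\emptyset\}$ by $Q(|U_j\cap S|)$ in $V_j(S)$. We obtain coefficients $a_B$, which depend on $S$ and $j$ but not on $\boldsymbol\alpha$, such that

$$\sum_B|a_B|\le W,\qquad\Big|V_j(S)-\sum_{|B|\le m+D}a_BV_j(B\cup\{j\})\Big|\le\frac\varepsilon{4n}. \tag{6}$$

Over all $S$ and $j$, at most $nW\le\Lambda$ numbers $V_j(B\cup\{j\})$ occur in (6). We estimate each to within $\varepsilon'=\varepsilon/(4nW)$. Let $\mathbf c$ attain the minimum in (4), and apply (5) to the assortment $B\cup\{j\}$, with $G=\{j\}$ and the vector $\mathbf c'=(\pi_j+p)\mathbf e_1-\mathbf c$.

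Since $\Omega(\delta)\le\varepsilon'/3$, the bias is at most $\varepsilon'/3$, and $\|\mathbf c'\|_1/\varepsilon'\le8\Lambda+1/(3\delta)\le9\Lambda/\delta$. By Chebyshev's inequality, an average over $\lceil550\Lambda^3\delta^{-2}\rceil$ customers has error above $\varepsilon'$ with probability at most $1/(3\Lambda)$.

With probability at least $2/3$, all the estimates are accurate. In that case (6) gives every $\Pi(S)$ to within $\varepsilon/2$, and a maximizer of the estimated profit is $\varepsilon$-optimal. Q.E.D.

## 4. Smooth Penalties

We call $f$ a *Bernstein penalty* if

$$f(k)=b(k-1)+\int_{[0,1)}(1-x^{k-1})\,d\chi(x),$$

where $b\ge0$ and $\chi$ is a non-negative measure with $\int(1-x)\,d\chi<\infty$. Examples are $b(k-1)$, $\log k$, and $(k-1)^a$ for $0<a<1$.

**PROPOSITION 3.** *For a Bernstein penalty, $T^{\rm eval}\le\lceil36M^2/\varepsilon^2\rceil$. Moreover, $T^{\rm plan}\le e^{o(n)}$ if $\log(M/\varepsilon)=o(n)$.*

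*Proof.* By (2) and (3),
$$k-1=(n-1)(H_{1k}-H_{2k}),\qquad 1-x^{k-1}=\sum_{\ell\ge2}q_\ell(x)(H_{1k}-H_{\ell k}).$$
Hence $f(k)=\sum_{\ell\ge2}a_\ell(H_{1k}-H_{\ell k})$ with $a_\ell\ge0$. Setting $k=n$ gives $\sum_\ell a_\ell=f(n)$. So $\mathbf f=H\mathbf c$ with $\|\mathbf c\|_1\le2M$, and $\Omega(\delta)\le2M\delta$. Apply Proposition 1 with $\delta=\varepsilon/(6M)$ and Proposition 2 with $\delta=1/(24M\Lambda)$. Q.E.D.

For these penalties, $C(S)$ equals $f(n)$ times the sales that $S$ loses when a suitable random set of products is added to it.

## 5. Penalties with a Cutoff

For a cutoff we need to know the small eigenvalues of $H$ and the ranks at which their eigenvectors are concentrated. We obtain both from a simpler matrix. Let
$$w(t)=t^2(1-t),\qquad w_k=w(k/n),$$
so that $w_0=w_n=0$. On $[0,1]$, the function $w$ increases to $w(2/3)=4/27$ and then decreases. Define the symmetric tridiagonal matrix $J$ by

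$$4(J\mathbf v)_k=w_k(v_k-v_{k+1})+w_{k-1}(v_k-v_{k-1})+\frac k{n^3}v_k .$$

It is positive definite, and by Gershgorin's theorem its eigenvalues are at most $4/27+1/(4n^2)$.

**LEMMA 2.** *We have $HJ=JH$. Every eigenvector $\mathbf v$ of $J$ is an eigenvector of $H$, with eigenvalue $\lambda=v_1/v_n$.*

*Proof.* It suffices for the first claim to show that $HJ$ is symmetric. Let $s=n+1-k-\ell$. If $s\ge0$, the factorial formula for $H$ gives

$$k^2(n-k)(H_{\ell k}-H_{\ell,k+1})=k^2(\ell-1)H_{\ell k},$$
$$(k-1)^2(n-k+1)(H_{\ell k}-H_{\ell,k-1})=-(k-1)^2(\ell-1)\Big(1+\frac{\ell-1}{s+1}\Big)H_{\ell k}.$$

Therefore

$$4n^3(HJ)_{\ell k}=\Big[2k\ell-k-\ell+1-\frac{(k-1)^2(\ell-1)^2}{s+1}\Big]H_{\ell k}.$$

If $s=-1$, then $4n^3(HJ)_{\ell k}=-(k-1)(\ell-1)\,(k-1)!\,(\ell-1)!/(n-1)!$. If $s<-1$, the entry is zero. All three expressions are symmetric in $k$ and $\ell$.

The entries of $J$ next to the diagonal are nonzero. Hence its eigenvalues are simple and its eigenvectors have $v_1,v_n\ne0$. It follows that $H\mathbf v=\lambda\mathbf v$ for some $\lambda$. By (2), the last row of this equation reads $v_1=\lambda v_n$. Q.E.D.

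For $E\ge0$ and $t<1$, $t\neq0$, define

$$\gamma_E(t)=2\operatorname{arccosh}\max\big\{1,\sqrt{E/w(t)}\big\},\qquad\rho(E)=\int_{-\infty}^0\gamma_E(t)\,dt.$$

The function $\rho$ is continuous and strictly increasing, and the function in (1) is $R(\kappa)=\rho(w(\kappa))$. For $0\le E\le4/27$, let $t_1(E)\le2/3\le t_2(E)$ be the solutions of $w(t)=E$ in $[0,1]$.

**LEMMA 3.** *For $0\le E\le4/27$,*
$$\rho(E)=\int_0^{t_1(E)}\gamma_E(t)\,dt-\int_{t_2(E)}^1\gamma_E(t)\,dt. \tag{7}$$
*Moreover, $R(2/3)=\log3$, and $R(\kappa)/\kappa\to\pi$ as $\kappa\to0$.*

*Proof.* For $0<s<4/27$, the cubic equation $w(t)=s$ has a third root $t_0(s)<0$, and $t_0+t_1+t_2=1$. Substitute $s=w(t)$ in the integral defining $\rho(E)$ and in the two integrals in (7). They become integrals over $(0,E)$ of $2\operatorname{arccosh}\sqrt{E/s}$ against $-t_0'(s)$, $t_1'(s)$ and $-t_2'(s)$, respectively. Since $-t_0'=t_1'+t_2'$, equation (7) follows.

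Let $\sigma>0$ solve $\sigma^2(1+\sigma)=E$. Integrating by parts, and then substituting $x\sqrt{1+x}=\sqrt E\sin\psi$, gives

$$\rho(E)=\sqrt E\int_0^\sigma\frac{(2+3x)\,dx}{(1+x)\sqrt{E-x^2-x^3}}=2\sqrt E\int_0^{\pi/2}\frac{d\psi}{\sqrt{1+x(\psi)}}.$$

Since $0\le x(\psi)\le\sigma$, we have $\rho(E)/\sqrt E\to\pi$ as $E\to0$. This gives the limit of $R(\kappa)/\kappa$. For $E=4/27$ we have $E-x^2-x^3=(\frac13-x)(x+\frac23)^2$, so

$$\rho(4/27)=\frac2{\sqrt3}\int_0^{1/3}\frac{dx}{(1+x)\sqrt{1/3-x}}=2\operatorname{artanh}\tfrac12=\log3.$$
Q.E.D.

The two integrals in (7) turn out to be the rates at which an eigenvector decays toward the first and the last rank. The proof is a discrete WKB argument.

**LEMMA 4.** *Let $\mathbf v$ range over the unit eigenvectors of $J$, and write $J\mathbf v=E\mathbf v$ and $H\mathbf v=\lambda\mathbf v$.*

*(a) Uniformly in $\mathbf v$, we have $|\lambda|=e^{-n\rho(E)+o(n)}$.*

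*(b) Let $r/n\to\kappa\in(0,1)$, and fix $E_1$ with $w(\kappa)<E_1<4/27$. There is $c>0$ such that, for large $n$, every $\mathbf v$ with $E\ge E_1$ satisfies $|v_k|\le e^{-cn}$ for all $k\le r$ if $\kappa<2/3$, and for all $k\ge r$ if $\kappa>2/3$.*

*Proof.* With $y_k=(-1)^kv_k$ and $y_0=y_{n+1}=0$, the eigenvalue equation is

$$w_ky_{k+1}+w_{k-1}y_{k-1}=\big(4E-w_k-w_{k-1}-k/n^3\big)y_k. \tag{8}$$

*Step 1: a lower bound on growth.* Let $0<F\le E-n^{-2}$, so that $F<4/27$, and put $\xi_k=e^{\gamma_F(k/n)}$. We claim that

$$|y_{k+1}|\ge\xi_k|y_k|\quad\text{for }1\le k\le nt_1(F),\qquad|y_k|\ge\xi_k|y_{k+1}|\quad\text{for }nt_2(F)\le k<n. \tag{9}$$

In the first range, $w_{k-1}\le w_k\le F$, the numbers $\xi_k\geq 1$ are non-increasing, and $\xi_k+1/\xi_k=4F/w_k-2$. We may assume $y_1>0$. Suppose that $y_k>0$ and $0\le y_{k-1}\le y_k/\xi_k$, as is true for $k=1$. Then (8) gives
$$w_ky_{k+1}\ge(4F-2w_k)y_k-w_ky_k/\xi_k=w_k\xi_ky_k .$$
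This proves the claim at $k$ and the induction hypothesis at $k+1$. The second range is handled in the same way, starting from $k=n$.

For (b), fix $F$ with $w(\kappa)<F<E_1$. If $\kappa<2/3$, then $t_1(F)>\kappa$, and for $k\le r$ inequality (9) gives
$$|v_k|\le\prod_{r\le i\le nt_1(F)}\xi_i^{-1}=\exp\Big(-n\int_\kappa^{t_1(F)}\gamma_F+o(n)\Big).$$
The integral is positive. If $\kappa>2/3$, use the second half of (9) instead.

*Step 2: an upper bound on growth.* Take any sequence of eigenvectors with $n\to\infty$ and $E\to\bar E\in[0,4/27]$, and indices $k_n$ with $k_n/n\to\bar t$. We claim that

$$\limsup\frac1n\log\frac{|y_{k_n}|}{|y_1|}\le\int_0^{\bar t}\gamma_{\bar E},\qquad\limsup\frac1n\log\frac{|y_{k_n}|}{|y_n|}\le\int_{\bar t}^1\gamma_{\bar E}. \tag{10}$$

For $1\le k<n$, write (8) as $(y_{k+1},y_k)^\top=A_k(y_k,y_{k-1})^\top$. We bound $\frac1n\log\|A_{k_n-1}\cdots A_1\|$. We have $\|A_k\|\le c_0/w_k$ for an absolute constant $c_0\ge1$. Since $\log(c_0/w)$ is integrable on $[0,1]$, the indices with $k/n\notin[\eta,1-\eta]$ contribute an amount whose upper limit tends to zero with $\eta$.

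For $k/n\in[\eta,1-\eta]$, we have $A_k-A(k/n)\to0$ uniformly, where

$$A(t)=\begin{pmatrix}4\bar E/w(t)-2&-1\\1&0\end{pmatrix}.$$

This matrix has determinant 1 and spectral radius $e^{\gamma_{\bar E}(t)}$. Unitary triangularization gives $\|A(t)^L\|\le c_\eta Le^{L\gamma_{\bar E}(t)}$ for all $L\ge1$, with $c_\eta\geq1$ depending only on $\eta$.

For fixed $L$, a product of $L$ consecutive matrices starting at $A_k$ differs from $A(k/n)^L$ by $o(1)$, uniformly in this range. Splitting the range into blocks of length $L$ bounds its contribution by
$$\int_0^{\bar t}\gamma_{\bar E}+\frac{\log(2c_\eta L)}L+o(1).$$
Let $n\to\infty$, then $L\to\infty$, and then $\eta\to0$. This proves the first inequality in (10). Running (8) backwards proves the second.

*Step 3: proof of (a).* By compactness and the continuity of $\rho$, it is enough to treat sequences with $E\to\bar E$, and we may pass to subsequences. Let $k_n$ maximize $|y_k|$. We can arrange that $k_n/n\to\bar t\in[t_1(\bar E),t_2(\bar E)]$. For $\bar E>0$ this follows from (9) with $F=E-n^{-2}$, and for $\bar E=0$ the interval is $[0,1]$.

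Since $\gamma_{\bar E}$ vanishes inside this interval, (10) gives the upper bounds in

$$\frac1n\log\frac{|y_{k_n}|}{|y_1|}\to\int_0^{t_1(\bar E)}\gamma_{\bar E},\qquad\frac1n\log\frac{|y_{k_n}|}{|y_n|}\to\int_{t_2(\bar E)}^1\gamma_{\bar E}.$$

The lower bounds are trivial if $\bar E=0$. Otherwise they follow by multiplying the inequalities (9) for a fixed $F<\bar E$ and then letting $F\uparrow\bar E$. Finally, $|\lambda|=|y_1|/|y_n|$ by Lemma 2, so (7) gives (a). Q.E.D.

We can now locate the noise level at which $\Omega$ changes from constant to exponentially small.

**PROPOSITION 4.** *(a) Uniformly in $f$ and $\delta$, we have $\Omega(\delta)\le M\delta\,3^{n+o(n)}$.*

*Suppose further that $f$ has a cutoff at $r$, with $r/n\to\kappa\in(0,1)$, and fix $\beta>0$.*

*(b) If $\beta>R(\kappa)$, then $\Omega(e^{-\beta n})\le e^{-cn}$ for some $c>0$ and all large $n$.*

*(c) If $\beta<R(\kappa)$, then $\liminf_n\Omega(e^{-\beta n})>0$.*

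*Proof.* (a) If $\boldsymbol\mu$ is feasible in (4), then
$$\langle\mathbf f,\boldsymbol\mu\rangle\le\|\mathbf f\|_2\,\|H^{-1}\|\,\|H\boldsymbol\mu\|_2\le nM\delta\,\|H^{-1}\|.$$
Lemmas 3 and 4(a) give $\|H^{-1}\|\le3^{n+o(n)}$.

(b) The case $\kappa=2/3$ follows from (a), since $M\le n$. Otherwise write $\mathbf f=\mathbf a+\mathbf g$, where $\mathbf a$ is the affine function of $k$ that agrees with $f$ on $k>r$ if $\kappa<2/3$, and on $k\le r$ if $\kappa>2/3$. Thus $a_k$ is one of $0$, $1$, $r-1$ and $k-1$. The vector $\mathbf g$ has entries of size at most $n$ and is supported on the range in Lemma 4(b).

Let $\boldsymbol\mu$ be feasible for $\delta=e^{-\beta n}$. By (2), $|\langle\mathbf a,\boldsymbol\mu\rangle|\le2n\delta$. Choose $E_1\in(w(\kappa),4/27)$ with $\rho(E_1)<\beta$, and expand
$$\langle\mathbf g,\boldsymbol\mu\rangle=\sum_{\mathbf v}\langle\mathbf g,\mathbf v\rangle\langle\mathbf v,\boldsymbol\mu\rangle$$
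in an orthonormal eigenbasis of $J$. We always have $|\langle\mathbf g,\mathbf v\rangle|\le n^{3/2}$ and $|\langle\mathbf v,\boldsymbol\mu\rangle|\le1$.

If $E\ge E_1$, then $\langle\mathbf g,\mathbf v\rangle$ is exponentially small by Lemma 4(b). If $E<E_1$, then Lemma 4(a) gives
$$|\langle\mathbf v,\boldsymbol\mu\rangle|=\frac{|\langle\mathbf v,H\boldsymbol\mu\rangle|}{|\lambda|}\le\sqrt n\,e^{-(\beta-\rho(E_1))n+o(n)}.$$
So all $n$ terms are exponentially small, uniformly in $\boldsymbol\mu$.

(c) Choose $E_0\in(0,w(\kappa))$ with $\rho(E_0)>\beta$. Fix an infinitely differentiable function $\varphi:[-1,1]\to[0,1]$ that vanishes on $[-1,E_0]$ and has $\varphi(w(\kappa))=1$. Put $\boldsymbol\mu=\varphi(J)\mathbf e_r$. By Lemma 4(a),

$$\|H\boldsymbol\mu\|_\infty\le\|H\boldsymbol\mu\|_2\le e^{-n\rho(E_0)+o(n)}. \tag{11}$$

We next find the limit of $\boldsymbol\mu$ around rank $r$, extending vectors by zero outside $\{1,\dots,n\}$. Write $\varphi=\sum_d\varphi_d\mathsf{Ch}_d$. The coefficients $\varphi_d$ decay faster than any power of $d$. The vector $\mathsf{Ch}_d(J)\mathbf e_r$ has Euclidean norm at most 1, and it is supported within distance $d$ of $r$ because $J$ is tridiagonal. Hence

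$$\sum_i(1+|i|)\,\big|(\mathsf{Ch}_d(J)\mathbf e_r)_{r+i}\big|\le(1+d)\sqrt{2d+1}.$$

Within any fixed distance of $r$, the entries of $J$ converge to those of the operator on $\mathbb Z$ that maps $(x_i)$ to $\frac14w(\kappa)(2x_i-x_{i+1}-x_{i-1})$. Its Fourier multiplier is $w(\kappa)\sin^2(\theta/2)$. By dominated convergence in $d$, there is a sequence $(u_i)_{i\in\mathbb Z}$ with $u_{-i}=u_i$ and $\sum_i(1+|i|)|u_i|<\infty$ such that

$$\sum_i(1+|i|)\,|\mu_{r+i}-u_i|\to0,\qquad\sum_iu_i\cos(i\theta)=\Phi(\theta):=\varphi\big(w(\kappa)\sin^2(\theta/2)\big).$$

The function $\Phi$ is non-negative, vanishes near $0$, and has $\Phi(\pi)=1$. In particular $\sum_iu_i=0$.

By (2) and (11), $f(r)\sum_k\mu_k\to0$. So we may replace $f(r+i)$ by $f(r+i)-f(r)$ when computing the limit of $\langle\mathbf f,\boldsymbol\mu\rangle$. For the step penalty the limit is
$$\sum_{i>0}u_i=-\frac{u_0}2=-\frac1{4\pi}\int_{-\pi}^\pi\Phi(\theta)\,d\theta\ne0.$$
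For the capped linear penalty we use the identity $|i|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos i\theta}{1-\cos\theta}d\theta$. The limit is
$$\sum_i\min\{i,0\}u_i=-\frac12\sum_i|i|u_i=\frac1{4\pi}\int_{-\pi}^\pi\frac{\Phi(\theta)}{1-\cos\theta}\,d\theta\ne0.$$

Also, $\|\boldsymbol\mu\|_1$ tends to a positive finite limit. By (11), both vectors $\pm\boldsymbol\mu/\|\boldsymbol\mu\|_1$ are feasible for $\delta=e^{-\beta n}$ when $n$ is large. One of them has an objective value bounded below by a positive constant. Q.E.D.

**THEOREM 1.** *Let $n\to\infty$ and $\varepsilon\to0$, with $\log(1/\varepsilon)=o(n)$.*

*(a) If $f$ has a cutoff at $r$ and $r/n\to\kappa\in(0,1)$, then*
$$\lim\frac1n\log T^{\rm plan}=\lim\frac1n\log T^{\rm eval}=2R(\kappa).$$

*(b) For any sequence of penalties with $\log M=o(n)$, both sample sizes are at most $9^{n+o(n)}$. Cutoffs with $\kappa=2/3$ attain this bound.*

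*Proof.* (a) Let $0<\beta<R(\kappa)$. Proposition 4(c) gives $\Omega(e^{-\beta n})>4\varepsilon$ for large $n$. By Proposition 1, both sample sizes exceed $e^{2\beta n}/25$.

Now let $\beta>R(\kappa)$. Since $M\le n$, we have $m=o(n)$ and $\Lambda=e^{o(n)}$. Proposition 4(b) gives $\Omega(e^{-\beta n})\le\min\{\varepsilon/3,1/(12\Lambda)\}$ for large $n$. By Propositions 1 and 2, both sample sizes are at most $e^{2\beta n+o(n)}$. Let $\beta\to R(\kappa)$ in both bounds.

(b) Repeat the upper bound with $\beta>\log3$, using Proposition 4(a). The last claim follows from $R(2/3)=\log3$. Q.E.D.

The lower bound does not rely on very high accuracy. For each $0<\beta<R(\kappa)$, the same proof gives a constant $\varepsilon>0$ at which more than $e^{2\beta n}/25$ customers are needed for all large $n$.

When the cutoff is near the top of the list, the exponent for evaluation no longer depends on $n$.

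**THEOREM 2.** *Let $f$ have a cutoff at $r$. Suppose that $r\to\infty$, $r/n\to0$, $\varepsilon\to0$ and $\log(1/\varepsilon)=o(r)$. Then*
$$T^{\rm eval}=e^{(2\pi+o(1))r}\qquad\text{and}\qquad T^{\rm plan}\ge e^{(2\pi-o(1))r}.$$

*Proof.* For the lower bounds, fix $\kappa\in(0,1)$ and let $n'=\lceil r/\kappa\rceil$, which is eventually less than $n$. Consider populations that list only products $1,\dots,n'$. The other products do not affect purchases and cannot raise the profit. So a policy for $n$ products yields a policy for $n'$ products with the same guarantee. By Theorem 1, it needs at least $e^{(2R(\kappa)/\kappa-o(1))r}$ customers. Let $\kappa\to0$ and use Lemma 3.

For the upper bound, fix $\beta>\pi$ and let $\boldsymbol\mu$ be feasible in (4) for $\delta=e^{-\beta r}$. The polynomial $G(z)=\sum_k\mu_kz^{k-1}$ satisfies $|G|\le1$ on the unit disc. By (3), it also satisfies $|G|\le\delta$ on $[0,1]$.

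On the upper half of the unit disc, the harmonic measure of the diameter is
$$h(\zeta)=1-\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\ \ge\ 1-\frac4\pi\arctan|\zeta|.$$
The maximum principle for the subharmonic function $\log|G(\zeta^2)|$ gives $|G(\zeta^2)|\le\delta^{h(\zeta)}$. For $\omega\in(0,1)$, put $s=\tan(\pi(1-\omega)/4)$. Then $|G|\le\delta^\omega$ on the circle $|z|=s^2$, and Cauchy's estimate gives
$$|\mu_k|\le\delta^\omega s^{-2r}\qquad\text{for }k\le r.$$

As $\omega\to0$, we have $-2\log s=(\pi+o(1))\omega$. So we can fix $\omega$ such that $|\mu_k|\le e^{-cr}$ for all $k\le r$, where $c>0$ depends only on $\beta$. The function $f-f(n)$ vanishes for $k>r$, and $0\le f\le r$. Together with (2), this gives
$$\Omega(\delta)\le r\delta+r^2e^{-cr},$$
which is eventually at most $\varepsilon/3$. Proposition 1 gives $T^{\rm eval}\le\lceil e^{2\beta r}\rceil$. Let $\beta\downarrow\pi$. Q.E.D.

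## 6. Numerical Examples

Table 1 gives the base of the exponential in Theorem 1.

| $\kappa$ | 0.1 | 0.25 | 0.5 | 2/3 | 0.9 |
|---|---|---|---|---|---|
| $e^{2R(\kappa)}$ | 1.8 | 3.6 | 7.6 | 9 | 5.3 |

**Table 1** Growth rate of the required sample per product, rounded to one decimal.

Proposition 1 also gives explicit bounds for small $n$.

**EXAMPLE 1.** Let $f$ be the step at $r$, and take integers $s,d$ with $0\le s<r\le s+d<n$. Put $\mu_{s+1+i}=(-1)^i\binom di2^{-d}$ for $0\le i\le d$, with all other entries zero. Then $\|\boldsymbol\mu\|_1=1$. Inclusion–exclusion and the formula for partial alternating binomial sums give

$$(H\boldsymbol\mu)_\ell=2^{-d}\binom{n-1-s-d}{\ell-1-d}\Big/\binom{n-1}{\ell-1},\qquad|\langle\mathbf f,\boldsymbol\mu\rangle|=2^{-d}\binom{d-1}{r-s-1}.$$

Table 2 applies Proposition 1 with $\delta=\|H\boldsymbol\mu\|_\infty$.

| $r$ | $(s,d)$ | $\lvert\langle\mathbf f,\boldsymbol\mu\rangle\rvert$ | $1/\delta$ | $T^{\rm eval}$ and $T^{\rm plan}$ exceed |
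|---|---|---|---|---|
| 5 | (3, 5) | 0.125 | 4,886.1 | $9\times10^5$ |
| 10 | (6, 9) | 0.109 | 6,449,664 | $1.6\times10^{12}$ |
| 13 | (6, 13) | 0.113 | 222,265,344 | $1.9\times10^{15}$ |

**Table 2** Lower bounds for $n=20$ and $\varepsilon=0.025$.

The linear penalty $f(k)=(k-1)/19$ also runs from 0 to 1. By Proposition 3, it can be evaluated to the same accuracy from 57,600 customers.

## 7. Robustness

HAP studies numerically the profit lost by optimizing with incorrect parameters. We can bound this loss for a model that fits the sales well. Say that $\tilde{\boldsymbol\alpha}$ is a *$\delta$-fit* to $\boldsymbol\alpha$ if their values of $P_j(S)$ differ by at most $\delta$ for all $j$ and $S$. Let $\mathrm{Loss}(\delta)$ be the supremum, over all instances and all $\delta$-fits, of the profit lost under $\boldsymbol\alpha$ by using an assortment that is optimal for $\tilde{\boldsymbol\alpha}$.

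**PROPOSITION 5.** *For every penalty,*
$$\Omega(\delta)/4\le\mathrm{Loss}(\delta)\le4n\,(M\delta+\Omega(\delta)).$$
*For a cutoff with $r/n\to\kappa\in(0,1)$, the quantity $\mathrm{Loss}(e^{-\beta n})$ tends to zero if $\beta>R(\kappa)$, and has a positive lower limit if $0<\beta<R(\kappa)$.*

*Proof.* The two populations in the proof of Proposition 1 are $\delta$-fits to each other, which gives the lower bound. For the upper bound, fix $j\in S$. By Lemma 1, the vector with entries $(P_j^k(S)-\tilde P_j^k(S))/2$ is feasible in (4), and so is its negative. The two values of $V_j(S)$ therefore differ by at most $2M\delta+2\Omega(\delta)$. Sum over $j$, and apply the resulting bound to the optimal assortments of both models. The last claim follows from Proposition 4. Q.E.D.

Thus a model can predict sales on every assortment with exponentially small error, and still lead an exact method such as the *In-Out Algorithm* to an assortment that loses a constant amount per customer.

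## 8. Conclusion

Sales data determine the profit of every assortment, including the substitution penalties that are never recorded. The worst-case amount of data depends on the shape of the penalty. Bernstein penalties can be measured by adding random products to the assortment and counting the diverted sales. A step or a cap at rank $\kappa n$ requires $e^{(2R(\kappa)+o(1))n}$ customers at the accuracies of Theorem 1. A retailer who needs such a penalty and cannot restrict the types should collect rankings directly, since polynomially many then suffice.

Our results have four limitations. First, the hard populations contain many types, so the lower bounds need not hold when the types are known to be few or structured. Second, each customer is observed once, and repeated purchases by the same customer reveal more. Third, the upper bounds count customers and not computation, which remains NP-hard. Finally, the exponents are exact in the limit $\varepsilon\to0$, and we have not determined them for fixed $\varepsilon$.

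## References

Bentert, M. and P. Skowron (2020), 'Comparing election methods where each voter ranks only few candidates', *Proceedings of AAAI*.

Block, H. D. and J. Marschak (1960), 'Random orderings and stochastic theories of responses', in *Contributions to Probability and Statistics*, Stanford University Press.

Casper, W. R. and I. Zurrián (2024), 'The Pascal matrix, commuting tridiagonal operators and Fourier algebras', arXiv:2407.21680.

Chierichetti, F., M. Giacchini, R. Kumar, A. Panconesi and A. Tomkins (2024), 'Tight bounds for learning RUMs from small slates', *Advances in Neural Information Processing Systems* **37**.

Donoho, D. L. and R. C. Liu (1991), 'Geometrizing rates of convergence, II', *Annals of Statistics* **19**(2), 633–667.

Falmagne, J.-C. (1978), 'A representation theorem for finite random scale systems', *Journal of Mathematical Psychology* **18**(1), 52–72.

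Farias, V. F., S. Jagabathula and D. Shah (2013), 'A nonparametric approach to modeling choice with limited data', *Management Science* **59**(2), 305–322.

Grünbaum, F. A. (1982), 'A remark on Hilbert's matrix', *Linear Algebra and its Applications* **43**, 119–124.

Halpern, D., S. Hossain and J. Tucker-Foltz (2024), 'Computing voting rules with elicited incomplete votes', arXiv:2402.11104.

HAP, 'Heuristics for the assortment planning problem under ranking-based consumer choice models', manuscript.

Honhon, D., S. Jonnalagedda and X. A. Pan (2012), 'Optimal algorithms for assortment selection under ranking-based consumer choice models', *Manufacturing & Service Operations Management* **14**(2), 279–289.

Kahn, J., N. Linial and A. Samorodnitsky (1996), 'Inclusion-exclusion: Exact and approximate', *Combinatorica* **16**(4), 465–477.

Moitra, A. and M. Saks (2013), 'A polynomial time algorithm for lossy population recovery', *Proceedings of FOCS*.

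Polyanskiy, Y., A. T. Suresh and Y. Wu (2017), 'Sample complexity of population recovery', *Proceedings of COLT*.

Slepian, D. (1978), 'Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case', *Bell System Technical Journal* **57**(5), 1371–1430.

Susan, F., N. Golrezaei, E. Emamjomeh-Zadeh and D. Kempe (2022), 'Active learning for non-parametric choice models', arXiv:2208.03346.
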